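\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Scal}{\mathrm{Scal}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\hK}{\widehat{\mathsf K}}
\newcommand{\es}{\varepsilon_{\mathsf{score}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Curvature and the Complexity of Conditional Sampling\\ with Riemannian Diffusion Models}
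\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian diffusion models, like Euclidean ones, sample from an arbitrary distribution with polynomially many queries to an $L_2$-accurate score. We show that for conditional sampling the two settings are exponentially far apart, and we determine the gap. Consider a signal on $M^n$ observed twice through independent Brownian noise of variance $s$. In Euclidean space one averages the observations and runs the reverse process. On every closed manifold $M$, posterior sampling takes $\exp(\Theta(n))$ score queries at any fixed noise level. For small $s$ we prove matching upper and lower bounds that divide closed manifolds into three classes. If $M$ is flat with shortest closed geodesic of length $\ell$, polynomial complexity ends at $s=(1+o(1))\ell^2/(16\log n)$. If $M$ is Einstein and not flat, the complexity is $\exp(\Theta(ns^2))$ up to polynomial factors. On every other manifold it jumps from polynomial to $\exp(\Theta(ns))$ at $s\asymp\sqrt{\log n/n}$. We also show that removing ambient Gaussian noise with an intrinsic model costs $\exp(\Theta(ns))$, up to polynomial factors. The lower bounds hold for all adaptive algorithms and use no complexity-theoretic assumption.
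\end{abstract}

\section{Introduction}

A diffusion model describes a distribution $p_0$ through two processes. The \emph{forward} process adds noise to $X_0\sim p_0$, and the \emph{reverse} process removes it by following the scores $\nabla\log p_t$ of the noisy marginals. In $\bbR^d$, polynomially many queries to an $L_2$-accurate score suffice to simulate the reverse process \citep{chen2023,benton2024}.

High-dimensional scientific data often lie on a product $M^n$ of a small manifold. Examples are the torsion angles of a molecule \citep{jing2022} and the residue orientations of a protein \citep{yim2023}. \citet{bortoli2022} extended diffusion models to manifolds, and \citet{xu2026} proved that these models converge in polynomially many steps for arbitrary data. For unconditional generation, geometry thus costs only polynomial factors.

A trained model is also used as a prior: given a measurement $Y$ of the signal $X$, one wants a sample from the posterior. \citet{xu2026} leave conditional sampling on manifolds as an open direction. General inverse problems are already intractable in $\bbR^d$ \citep{gupta2024}, so the effect of geometry must be sought in the problems that are easy there. The basic one is Gaussian denoising, from one observation or several. If $Y^1,Y^2\sim\mathcal N(X,sI)$ are independent given $X$, their average is a sufficient statistic and is a sample of the forward process at time $s/2$. The reverse process started there samples the posterior. This leads to the following question.
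\begin{center}
\emph{Do the inverse problems that are easy for Euclidean diffusion models stay easy on a manifold?\\ If not, which geometric quantities set their cost?}
\end{center}

\subsection{Our contribution}

We answer this question for two noisy views of a signal on $M^n$, for every closed connected manifold $M$. At any fixed noise level the cost is exponential in $n$ (Theorem~\ref{thm:fixed}). At small noise the cost is decided by whether $M$ is flat, Einstein, or neither (Theorem~\ref{thm:main} and Table~\ref{tab}). The three obstructions are, respectively, the shortest closed geodesic, the full curvature tensor, and the deviation of the Ricci tensor from a constant multiple of the metric.

We also determine the cost of denoising one observation corrupted by Gaussian noise in an ambient space (Theorem~\ref{thm:amb}). This is the task on which a Euclidean model of the same data is trained, so the result separates intrinsic scores from ambient ones.

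\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Factor $M$} & \textbf{Examples} & \textbf{Log of query count} & \textbf{Polynomial up to}\\
\midrule
Euclidean (known) & $\bbR^m$ & $O(\log n)$ & every $s$\\
Closed, flat & tori & $n\,e^{-(\ell^2+o(1))/(16s)}$ & $s\sim\ell^2/(16\log n)$\\
Einstein, not flat & $\mathbb S^2$, $\mathrm{SO}(3)$ & $\Theta(ns^2)$ & $s\asymp\sqrt{\log n/n}$\\
Not Einstein & $\mathrm{SO}(3)\times\mathbb T^3$ & $\Theta(ns)$ past the threshold & $s\asymp\sqrt{\log n/n}$\\
\bottomrule
\end{tabular}
\caption{Posterior sampling on $M^n$ from two views with small noise variance $s$. The third column is accurate up to an additive $O(\log n)$. The last three rows are proved in this work.}
\label{tab}
\end{table}

\paragraph{Techniques.}
The reverse process can condition directly only on a likelihood that is a heat kernel, so we measure how far two views are from one. There are two discrepancies. First, the posterior under a uniform prior is anisotropic around the geodesic midpoint of the views. Second, the law of that midpoint is not a heat kernel, so the midpoint may land where the learned score is unreliable. The first discrepancy enters the exponent quadratically and the second linearly. Both have size $s$ in general, and the leading term of the second vanishes exactly on Einstein manifolds. Our sampler repairs the second by redrawing a few coordinates of the midpoint. Our lower bounds hide a random codebook behind an accurate score.

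\subsection{Related works}

\paragraph{Posterior sampling with diffusion priors.}
\citet{xu2024} use Gaussian denoising as the core of a provably robust plug-and-play method. \citet{gupta2024} prove that an inpainting problem takes superpolynomial time if one-way functions exist. With exact scores, \citet{bruna2024} and \citet{moitra2026} identify easy and hard quadratic tilts. The latter show that all linear tilts are easy, by the Gaussian conjugacy whose failure we quantify here. These works are Euclidean. The particle method of \citet{wu2023} applies on manifolds and is exact in the limit of many particles. We know of no earlier matching complexity bounds for conditioning a Riemannian diffusion model.

\paragraph{Tools from earlier work.}
Random codebooks go back to Shannon. A score oracle that omits codewords of small posterior weight is used in \citet{settling2026} for lower bounds on unconditional Euclidean sampling, and the oracle in Lemma~\ref{lem:hide} is of this kind. Our path weights are those of annealed importance sampling \citep{neal2001}. The analysis of resampling uses the standard truncation argument behind soft covering and importance sampling \citep{cuff2013,chatterjee2018}. The effect of curvature on the covariance of an empirical mean was computed by \citet{pennec2019}. The proof of Theorem~\ref{thm:fixed} is in the spirit of the topological obstructions to continuous means \citep{eckmann1954}.

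\section{Backgrounds}

\subsection{Geometry and notation}
Let $(M,g)$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $m\ge1$. Its distance is $\rho$, and $\mu$ is its volume measure divided by the total volume. We write $\log_z x$ for the initial velocity of a minimizing geodesic from $z$ to $x$, which is unique almost everywhere. Put
\[
R_\xi(u,u)=\Rm(u,\xi,\xi,u),\qquad \lambda=\frac1m\int\Scal\,\rmd\mu,\qquad A=\Ric-\lambda g,
\]
with the sign convention $R_\xi\succeq0$ on spheres. Then $\tr R_\xi=\Ric(\xi,\xi)$ and $\int\tr A\,\rmd\mu=0$. We call $M$ \emph{Einstein} if $A\equiv0$, and \emph{flat} if $\Rm\equiv0$. For flat $M$, let $\ell$ be the length of a shortest closed geodesic; the injectivity radius is then $\ell/2$.

Densities on $M$ and $M^n$ are taken with respect to $\mu$ and $\mu^{\otimes n}$. Total variation takes values in $[0,1]$.

\subsection{Diffusion and measurements on $M^n$}
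Let $h_t$ be the heat kernel of $\frac12\Delta$ on $M$. The heat kernel of $M^n$ is $H_t(x,z)=\prod_ih_t(x_i,z_i)$. The forward process $(X_t)$ is Brownian motion on $M^n$ started from an arbitrary law $p_0$, and $p_t$ is the density of $X_t$. As in \citet{xu2026}, we use early stopping: the signal is $X\sim p_\delta$. We fix $\delta=n^{-8}$.

Given $X$, the coordinates are measured independently in one of two ways.
\begin{itemize}
\item \textbf{Two views.} $Y_i=(Y_i^1,Y_i^2)$ consists of two independent samples from $h_s(X_i,\cdot)$.
\item \textbf{Ambient noise.} $M$ is isometrically embedded in $\bbR^{m'}$, and $Y_i\sim\mathcal N(X_i,sI_{m'})$.
\end{itemize}
For one coordinate with the uniform prior $\mu$, let $\nu$ be the law of the measurement and $w_y(x)$ the posterior density. The law of the measurement given $x$ is then $w_y(x)\nu(\rmd y)$. Put $W_y(x)=\prod_iw_{y_i}(x_i)$. For two views, $\nu$ has density $h_{2s}(y^1,y^2)$ and
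\begin{equation}\label{eq:w}
w_y(x)=\frac{h_s(x,y^1)\,h_s(x,y^2)}{h_{2s}(y^1,y^2)}.
\end{equation}

\section{Main Result}

An algorithm knows $M$, $n$ and $s$, and receives $Y$. It accesses the prior only through adaptive queries $(t,z)\mapsto\hat s_t(z)$ with $t\ge\delta$ and $z\in M^n$. It may be randomized.

\begin{assumption}[Score estimation error]\label{ass}
For a fixed $\alpha\ge2$ and $\es=n^{-\alpha}$,
\[
\sup_{t\ge\delta}\ \bbE\|\hat s_t(X_t)-\nabla\log p_t(X_t)\|^2\le\es^2 .
\]
\end{assumption}

Let $Q(n,s)$ be the least query budget with which some algorithm, for the two-view measurement, returns $\hat X$ satisfying
\begin{equation}\label{eq:goal}
\TV\big(\Law(\hat X,Y),\Law(X,Y)\big)\le1/n
\end{equation}
for every pair $(p_0,\hat s)$ obeying Assumption~\ref{ass}. The output counts as one query. Define $Q^{\mathsf{amb}}(n,s)$ likewise for ambient noise. Throughout, $n$ is sufficiently large. The positive constants $c,C,s_0$ depend only on $M$, $\alpha$ and, for ambient noise, the embedding. They may change from line to line.

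\begin{theorem}[Trichotomy]\label{thm:main}
Let $0<s\le s_0$, where $s$ may depend on $n$.
\begin{enumerate}
\item[(i)] If $M$ is flat, then
\[
c\,n\,s^{3m/2}e^{-\ell^2/(16s)}-C\log n\ \le\ \log Q(n,s)\ \le\ C\,n\,s^{-m/2}e^{-\ell^2/(16s)}+C\log n .
\]
\item[(ii)] If $M$ is Einstein and not flat, then
\[
c\,ns^2-C\log n\ \le\ \log Q(n,s)\ \le\ C\,ns^2+C\log n .
\]
\item[(iii)] If $M$ is not Einstein, then $Q(n,s)\le n^C$ when $ns^2\le c\log n$, whereas
\[
c\,ns\ \le\ \log Q(n,s)\ \le\ C\,ns\qquad\text{when } ns^2\ge C\log n .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Fixed noise]\label{thm:fixed}
For every $M$ and every fixed $s>0$, we have $\log Q(n,s)=\Theta(n)$, with constants that may also depend on $s$.
\end{theorem}

\begin{theorem}[Ambient noise]\label{thm:amb}
For every isometric embedding of $M$ and all $0<s\le s_0$,
\[
c\,ns-C\log n\ \le\ \log Q^{\mathsf{amb}}(n,s)\ \le\ C\,ns+C\log n .
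\]
\end{theorem}

\paragraph{Thresholds.}
For $n$ torsion angles we have $\ell=2\pi$. At $s=\kappa\pi^2/(4\log n)$ the complexity is polynomial if $\kappa<1$, and it is $\exp(n^{1-1/\kappa+o(1)})$ if $\kappa>1$. Any curvature at all lowers the threshold to order $\sqrt{\log n/n}$. On an Einstein manifold the exponent then grows gradually. On any other manifold, increasing $s$ by a constant factor takes the complexity from $n^{O(1)}$ to $\exp(\Theta(\sqrt{n\log n}))$.

\paragraph{Scope of the bounds.}
The lower bounds allow unlimited computation between queries and any inverse-polynomial score error. Whenever the exponent is at least of order $\sqrt n$, they also hold with a small constant in place of $1/n$ in \eqref{eq:goal}. All upper bounds are attained by Algorithm~\ref{alg}. Apart from score queries and the final resampling, it only evaluates and samples known densities on the single factor $M$. We treat these operations as exact.

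\section{Proof Outline}

\paragraph{Step I. A reverse chain with known transition densities.}
On a grid $\delta=t_0<\dots<t_N=T$, start from the uniform law and move from time $t_j$ to $t_{j-1}$ with density
\[
\hK_j(z,x)\ \propto\ H_{t_j-t_{j-1}}(z,x)\exp\langle\hat s_{t_j}(z),\log_zx\rangle .
\]
Here $\hat s$ is clipped to a ball of polynomial radius, specified in Appendix~\ref{app:pre}. One query determines this density, and it factorizes over coordinates. We need the following path-space counterpart of the theorem of \citet{xu2026}.

\begin{lemma}\label{lem:path}
For any $\tau\in(0,1]$ there is a grid containing $\delta+\tau$, independent of $p_0$ and with $N\le\poly(n)$, such that the law $\hat P$ of this chain and the law $P$ of $(X_{t_j})_j$ satisfy $\TV(P,\hat P)\le Cn^{-2}\sqrt{\log n}$.
\end{lemma}

\paragraph{Step II. Guessing a point of the forward process.}
The sampler is specified by a time $\tau$ and two probability kernels on one coordinate. The \emph{proposal} $q(\rmd z|y)$ sees only the measurement. The \emph{ideal kernel} $b(x,y,z)q(\rmd z|y)$ also sees the signal. Given $x$, draw the measurement $Y$ and then draw $Z$ from the ideal kernel. Write the density of $Z$ as $\varrho(x,z)h_\tau(x,z)$, and put
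\[
a(x,y,z)=\frac{w_y(x)\,b(x,y,z)}{h_\tau(x,z)}.
\]
Let $a_n,b_n,\varrho_n$ be the products of these functions over the $n$ coordinates.

\begin{algorithm}[t]
\caption{Conditional sampling by guessing and resampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} measurement $y$; data $(\tau,q,b)$; grid with $t_{j_*}=\delta+\tau$; particle number $N_{\mathsf p}$.
\FOR{$l=1,\dots,N_{\mathsf p}$}
\STATE Draw $z\sim\bigotimes_iq(\cdot|y_i)$.
\STATE Run Brownian motion forward from $z_{j_*}=z$ to obtain $\zeta=(z_{j_*},\dots,z_N)$.
\STATE $\hat p(\zeta)\gets\prod_{j>j_*}\hK_j(z_j,z_{j-1})/H_{t_j-t_{j-1}}(z_{j-1},z_j)$.
\STATE Run $\hK_{j_*},\dots,\hK_1$ from $z$ to obtain $x^l$.
\STATE $V^l\gets\hat p(\zeta)\,a_n(x^l,y,z)\,\mathbf 1\{\varrho_n(x^l,z)\le\sqrt n\}$.
\ENDFOR
\RETURN $x^l$ with probability proportional to $V^l$ (any point if all weights vanish).
\end{algorithmic}
\end{algorithm}

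\begin{lemma}\label{lem:resample}
Suppose that the density of $(\nu q)^{\otimes n}$ is at most $\Lambda$. Suppose also that for almost every $x\in M^n$, under the ideal kernel, each of the events $\{a_n>\Lambda\}$, $\{b_n>\Lambda\}$ and $\{\varrho_n>\sqrt n\}$ has probability at most $n^{-3/2}$. Then Algorithm~\ref{alg} achieves \eqref{eq:goal} with $\Lambda^3\poly(n)$ queries.
\end{lemma}

\paragraph{Step III. Comparing the measurement with a heat kernel.}
Each measurement has a \emph{center} $o=o(y)\in M$ and a residual $\xi$, both unique almost everywhere.
\begin{itemize}
\item For two views, $o$ is the midpoint of a minimizing geodesic, $y=(\exp_o(-\sqrt s\xi),\exp_o(\sqrt s\xi))$, and we set $\tau=s/(2-\lambda s/2)$.
\item For ambient noise, $o$ is the nearest point of $M$, $y=o+\sqrt s\xi$ with $\xi$ normal to $M$, and we set $\tau=s$. Let $\II_\xi$ be the second fundamental form in the direction $\xi$.
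\end{itemize}
Let $\omega(o,\xi)$ be the density of $(o,\xi)$ under $\nu$ with respect to $\mu(\rmd o)\rmd\xi$. Define
\begin{gather*}
u=\frac{\log_ox}{\sqrt s},\qquad r=1+|u|+|\xi|,\qquad D(x,y)=\log\frac{w_y(x)}{h_\tau(x,o)},\\
k(x,o)=\int w_y(x)\,\omega(o,\xi)\,\rmd\xi,\qquad \bar k(o)=\int\omega(o,\xi)\,\rmd\xi .
\end{gather*}
Thus $k(x,\cdot)$ is the density of the center given $x$. Tensors are evaluated at $o$.

\begin{lemma}\label{lem:expand}
For $s\le s_0$, both measurements satisfy
\begin{equation}\label{eq:crude}
|D|\le Cr^2,\qquad\omega\le Ce^{-c|\xi|^2},\qquad w_y(x)\,\omega\le Cs^{-m/2}e^{-cr^2},
\end{equation}
and $\omega$ tends pointwise to a centered Gaussian density in $\xi$ as $s\to0$. The following estimates also hold, those for $k$ on the region $|u|\le s^{-1/100}$.
\begin{enumerate}
\item[(a)] For two views, let $S_\xi=\frac13R_\xi+\frac1{12}\Ric-\frac\lambda4g$. Then $\bar k=1+O(s^2)$ and
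\begin{align}
D&=s\big(S_\xi(u,u)-\tfrac12\tr S_\xi\big)+O(s^{3/2}r^5),\label{eq:D}\\
k/h_\tau&=1+\tfrac s4\big(A(u,u)-\tfrac12\tr A\big)+O\big(s^{3/2}(1+|u|)^C\big).\label{eq:k}
\end{align}
If $M$ is Einstein, then $k/h_\tau=1+O(s^2(1+|u|)^C)$.
\item[(b)] For ambient noise, $\bar k=1+O(s)$, $k/h_\tau=1+O(s(1+|u|)^C)$, and
\[
D=\tfrac{\sqrt s}2\big(\II_\xi(u,u)-\tr\II_\xi\big)+O(sr^C).
\]
\end{enumerate}
\end{lemma}

If $k$ and $h_\tau$ differ by order $\varphi$, redrawing the center with probability $O(\varphi)$ turns it into an exact sample of $h_\tau(x,\cdot)$. We show that this repair can be guessed at a cost of $O(\varphi)$ in the exponent per coordinate.

\begin{lemma}\label{lem:upper}
For $s\le s_0$, the hypotheses of Lemma~\ref{lem:resample} can be met with $\log\Lambda\le C(n\varphi+\log n)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\varphi=s$, for either measurement on any $M$;
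\item[(b)] $\varphi=s^2$, for two views on an Einstein manifold;
\item[(c)] $\varphi=s^2$, for two views on any $M$ when $ns^2\le c\log n$;
\item[(d)] $\varphi=s^{-m/2}e^{-\ell^2/(16s)}$, for two views on a flat manifold.
\end{enumerate}
\end{lemma}

\paragraph{Step IV. Hiding a codebook.}
An accurate score need only reveal an atom $x$ of the prior at a query $(t,z)$ if $H_t(x,z)$ is large and the pair $(x,z)$ is typical for the forward process. The next lemma turns this into a lower bound. In its hypotheses, $X$ and $X_0$ are uniform on $M^n$, and $Y$ is the measurement of $X$.

\begin{lemma}\label{lem:hide}
Consider either measurement with $1/n\le s\le s_0$, or two views with $s$ fixed. There are constants $\alpha',C$ such that the following holds for $L\ge C\log n$. Let $\mathcal G$ be a set with $\bbP((X,Y)\in\mathcal G)\ge1/2$, and let $\mathcal T_t$ be sets with $\bbP((X_0,X_t)\notin\mathcal T_t)\le n^{-\alpha'}$. Suppose that for every $t\ge\delta$ and every measurable map $z(\cdot)$,
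\begin{equation}\label{eq:guess}
\bbP\Big((X,Y)\in\mathcal G,\ \ (X,z(Y))\in\mathcal T_t,\ \ H_t(X,z(Y))\ge e^{-L}W_Y(X)\Big)\le e^{-L}.
\end{equation}
Then every algorithm with at most $e^{L/2}$ queries has total variation error at least $c\min\{1,L/\sqrt n\}$ on some pair $(p_0,\hat s)$ obeying Assumption~\ref{ass}.
\end{lemma}

A first application uses the Hellinger affinity between the posterior and the closest heat kernel:
\[
\beta=\sup_{t>0}\int\sup_{z\in M}\Big(\int\sqrt{w_y(x)h_t(x,z)}\,\mu(\rmd x)\Big)\nu(\rmd y).
\]
Let $\mathcal G$ and $\mathcal T_t$ be the whole space. Markov's inequality for $\sqrt{H_t/W_Y}$ bounds the left side of \eqref{eq:guess} by $e^{L/2}\beta^n$. Taking $L=\frac23n(1-\beta)$ gives
\begin{equation}\label{eq:aff}
\log(\text{query complexity})\ge\tfrac13n(1-\beta)-C\log n .
\end{equation}

\begin{lemma}\label{lem:aff}
For two views, $\beta<1$ for every $s>0$. For two views and $s\le s_0$, we have $1-\beta\ge cs^2$ if $M$ is not flat, and $1-\beta\ge cs^{3m/2}e^{-\ell^2/(16s)}$ if $M$ is flat. For ambient noise and $s\le s_0$, we have $1-\beta\ge cs$.
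\end{lemma}

\paragraph{Step V. The Ricci obstruction.}
When $A\not\equiv0$, we measure displacement in the perturbed metric $g+\kappa A$. By \eqref{eq:k}, the midpoint is then farther from the signal than an equally informative point of the forward process. We show that any other guess is exponentially unlikely to close this gap.

\begin{lemma}\label{lem:ricci}
If $M$ is not Einstein, $s\le s_0$ and $ns^2\ge C\log n$, then the two-view measurement satisfies the hypotheses of Lemma~\ref{lem:hide} with $L=cns$.
\end{lemma}

\section{Conclusion}
The polynomial guarantee for Riemannian diffusion models does not extend to conditioning on two noisy views, on any closed manifold. We determined the noise level at which it fails and the order of the exponent beyond that level. Three questions remain.
\begin{itemize}
\item \emph{Constants.} We do not identify the constants in the exponents, or the location of the jump inside the window $ns^2\asymp\log n$.
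\item \emph{Other high-dimensional manifolds.} Our expansions are made on one factor of fixed dimension. Large Grassmannians and orthogonal groups would need expansions that are uniform in the dimension.
\item \emph{Structured priors.} The hard instances are worst-case priors behind a black-box oracle. Natural priors, or access to the weights of the network, may allow faster methods.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:pre}

We use four classical facts about the fixed manifold $M$. Write $\bar t=\min\{t,1\}$.
\begin{enumerate}
\item[(F1)] \emph{Gaussian bounds} \citep{liyau1986}. For all $t>0$, with $\rho=\rho(x,z)$,
\[
c\,\bar t^{-m/2}e^{-C\rho^2/\bar t}\le h_t(x,z)\le C\,\bar t^{-m/2}e^{-c\rho^2/\bar t}.
\]
\item[(F2)] \emph{Derivative bounds} \citep{hsu1999}. For $j\le3$, $|\nabla_z^jh_t(x,z)|\le C\bar t^{-j}h_t(x,z)$. For $t\ge1$, the spectral gap gives $\|h_t(x,\cdot)-1\|_{C^1}\le Ce^{-ct}$.
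\item[(F3)] \emph{Minakshisundaram--Pleijel expansion} \citep[Section~5.1]{hsu2002}. Uniformly for $\rho\le c$ and $t\le1$,
\[
\log h_t(x,z)=\log\frac{\mathrm{Vol}(M)}{(2\pi t)^{m/2}}-\frac{\rho^2}{2t}+\psi_0(x,z)+t\psi_1(x,z)+O(t^2).
\]
The functions $\psi_0,\psi_1$ are smooth and symmetric, with $\psi_0(x,\exp_xv)=\frac1{12}\Ric(v,v)+O(|v|^3)$ and $\psi_1(x,x)=\frac1{12}\Scal(x)$.
\item[(F4)] \emph{Distance expansion} (see \citealp{pennec2019}). For small $v,v'\in T_oM$,
\[
\rho(\exp_ov,\exp_ov')^2=|v-v'|^2-\tfrac13\Rm(v,v',v',v)-\tfrac1{12}(\nabla_{v+v'}\Rm)(v,v',v',v)+O\big((|v|+|v'|)^6\big).
\]
\end{enumerate}
By (F1) and (F3), if $x\sim h_t(\cdot,z)$ with $t\le1$, then $\log_zx/\sqrt t$ has uniformly sub-Gaussian tails, and each of its moments is within $O(t)$ of that of $\mathcal N(0,I_m)$.

By (F2), $\|\nabla^jH_t\|\le(Cn/\delta)^jH_t$ for $t\ge\delta$ and $j\le3$. The mixture $p_t$ satisfies the same inequality. Together with the heat equation, this gives $G=\poly(n)$ such that for every prior, including point masses, and every $t\ge\delta$,
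\begin{equation}\label{eq:G}
\|\nabla\log p_t\|,\quad\|\nabla^2\log p_t\|,\quad|\partial_t\log p_t|,\quad\|\partial_t\nabla\log p_t\|\ \le\ G .
\end{equation}
The sampler projects $\hat s$ onto the ball of radius $G$, which can only reduce its error.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Take $T=C\log n$ and steps of length at most $G^{-2}n^{-8}$. Consider a step of length $\gamma$ from the point $z$ at time $t$. The true reverse kernel is $\mathsf K(z,x)=H_\gamma(z,x)p_{t-\gamma}(x)/p_t(z)$. We have $\hK\propto\mathsf Ke^{-f}$, where
\[
f(x)=\log p_{t-\gamma}(x)-\log p_{t-\gamma}(z)-\langle\hat s_t(z),\log_zx\rangle .
\]
Let $\rho$ be the distance from $z$ to $x$ in $M^n$. By \eqref{eq:G}, $|f|\le2G\rho$ and $\mathsf K\le CH_\gamma e^{G\rho}$. Hence
\[
\KL(\mathsf K\,\|\,\hK)=\bbE_{\mathsf K}f+\log\bbE_{\mathsf K}e^{-f}\le\bbE_{\mathsf K}\big[f^2e^{|f|}\big]\le C\big(\bbE_{H_\gamma}f^4\big)^{1/2}\big(\bbE_{H_\gamma}e^{6G\rho}\big)^{1/2}.
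\]
The last expectation is at most $(1+CG\sqrt\gamma)^n\le C$.

Put $v=\nabla\log p_t(z)-\hat s_t(z)$. Taylor's formula along the minimizing geodesic gives $|f|\le|\langle v,\log_zx\rangle|+G\gamma\rho+G\rho^2$. Under $H_\gamma$ the blocks $\log_{z_i}x_i$ are independent, with means $O(\gamma^{3/2})$ and fourth moments $O(\gamma^2)$. So $\bbE\langle v,\log_zx\rangle^4\le C\gamma^2\|v\|^4$, and
\[
\KL(\mathsf K\,\|\,\hK)\le C\gamma\|v\|^2+CG^2n^2\gamma^2 .
\]
The initialization contributes $\KL(p_T\,\|\,\mu^{\otimes n})\le Cne^{-cT}\le n^{-4}$. The chain rule gives $\KL(P\,\|\,\hat P)\le Cn^{-4}\log n$, and Pinsker's inequality finishes the proof.
\end{proof}

\section{Resampling error}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
We first recall a standard bound. Let a target law have density $v$ with respect to a proposal. Draw $N_{\mathsf p}$ independent proposals and select one with probability proportional to $v$. For any $\kappa>0$, the total variation error is at most
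\begin{equation}\label{eq:sir}
\tfrac12\,\bbE\Big|N_{\mathsf p}^{-1}\sum\nolimits_lv_l-1\Big|\le\sqrt{\kappa/N_{\mathsf p}}+\bbP_{\mathrm{target}}(v>\kappa).
\end{equation}
To see this, plant a target sample at a uniform position of the list. The planted list has density $N_{\mathsf p}^{-1}\sum_lv_l$ with respect to the original one. On the planted list, the selection rule draws the planted position from its posterior, so its output has the target law. The inequality in \eqref{eq:sir} follows by truncating $v$ at $\kappa$ and bounding the variance.

\paragraph{Step I. The ideal and the computed targets.}
Put $\eta=n^{-3/2}$. Write $\zeta=(z,\zeta')$, and let $F(\zeta)$ be the forward transition density of $\zeta'$ given $z$. We take densities with respect to
\[
\nu^{\otimes n}(\rmd y)\,q^{\otimes n}(\rmd z|y)\,F(\zeta)\,\rmd\zeta'\,\mu^{\otimes n}(\rmd x).
\]
In the ideal experiment, $X\sim p_\delta$, $Y$ is its measurement, $Z$ is drawn from the ideal kernel, and $\zeta$ continues forward from $Z$. Since $P(x,\zeta)=p_\delta(x)H_\tau(x,z)F(\zeta)$, this experiment has density
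\[
\pi=p_\delta(x)W_y(x)b_n=a_nP(x,\zeta)/F(\zeta).
\]
Given $y$, a particle of Algorithm~\ref{alg} has density $\hat P(x|z)$. Multiplying by its weight $V$ gives
\[
\hat\pi=a_n\mathbf 1\{\varrho_n\le\sqrt n\}\,\hat P(x,\zeta)/F(\zeta).
\]
Integrating $y$ out of $a_n\,\nu^{\otimes n}(\rmd y)q^{\otimes n}(\rmd z|y)$ leaves $\varrho_n(x,z)\mu^{\otimes n}(\rmd z)$. Lemma~\ref{lem:path} therefore yields
\[
e_0:=\|\pi-\hat\pi\|_1\le\eta+2\sqrt n\,\TV(P,\hat P)\le C\eta\sqrt{\log n}.
\]

\paragraph{Step II. Bounding the normalized weight.}
Let $\pi_Y$ and $\hat\pi_Y$ be the marginal densities of $y$. The normalized weight is $v=V/\hat\pi_Y(y)$. On $\{b_n\le\Lambda\}$ we have $\pi\le\Lambda p_\delta(x)W_y(x)$, whose integral over $x$ is $\Lambda\pi_Y(y)$. Thus
\[
\pi\Big(b_n\le\Lambda,\ \hat p(\zeta)>\frac{\Lambda^2\pi_Y(y)}\eta\Big)\le\frac\eta\Lambda\int\hat p(\zeta)F(\zeta)\,(\nu q)^{\otimes n}(\rmd z)\,\rmd\zeta'\le\eta ,
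\]
because $\hat pF=\hat P(\zeta)$ is a probability density. Also $\pi(\pi_Y>2\hat\pi_Y)\le2e_0$. Hence $v\le2\Lambda^3/\eta$ outside an event of $\pi$-probability $3\eta+2e_0$.

Take $N_{\mathsf p}=\lceil(\Lambda/\eta)^3\rceil$ and apply \eqref{eq:sir} for each $y$, with $\kappa=2\Lambda^3/\eta$. Average over $y$ under the normalization of $\hat\pi$. Replacing that law by $\pi$ in the input, in the tail probability and in the target costs $O(e_0)$ each time. The total error is $O(\eta+e_0)\le1/n$. Each particle uses $N$ queries.
\end{proof}

\section{Parametrix estimates}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
\textbf{Two views.} The triangle inequality gives $r\asymp1+(\rho(x,y^1)+\rho(x,y^2))/\sqrt s$. The map $(o,v)\mapsto(\exp_o(-v),\exp_ov)$ has bounded Jacobian for bounded $v$. So \eqref{eq:crude} follows from \eqref{eq:w} and (F1).

The differential of this map sends the initial data of a Jacobi field $J$ to
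\[
J(\pm1)=(I-\tfrac12R_v)J(0)\pm(I-\tfrac16R_v)J'(0)+O(|v|^3).
\]
Its Jacobian is even in $v$, so it equals $2^m(1-\frac23\Ric(v,v)+O(|v|^4))$. By symmetry, $\psi_0(y^1,y^2)$ and $\psi_1(y^1,y^2)$ are also even in $v=\sqrt s\xi$. For $\sqrt s|\xi|\le c$, (F3) now gives
\begin{equation}\label{eq:omega}
\omega(o,\xi)=\pi^{-m/2}e^{-|\xi|^2}\Big(1+\tfrac s6\Scal-\tfrac s3\Ric(\xi,\xi)+O\big(s^2(1+|\xi|)^4\big)\Big).
\end{equation}
The term of order $s$ has mean zero under $\mathcal N(0,I/2)$. Hence $\bar k=1+O(s^2)$.

For $\sqrt s\,r\le c$, put $c_s=\log(\mathrm{Vol}(M)(\pi s)^{-m/2})$ and note that $s/(2\tau)=1-\lambda s/4$. By (F3) and (F4), up to errors $O(s^{3/2}r^5)$,
\begin{align*}
\log w_y(x)&=c_s-|u|^2+\tfrac s3R_\xi(u,u)+\tfrac s6\Ric(u,u)-\tfrac s6\Ric(\xi,\xi),\\
\log h_\tau(x,o)&=c_s-|u|^2+\tfrac{\lambda s}4|u|^2-\tfrac{m\lambda s}8+\tfrac s{12}\Ric(u,u)+\tfrac s{24}\Scal .
\end{align*}
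Subtracting proves \eqref{eq:D}. For $\sqrt s\,r>c$, \eqref{eq:D} follows from $|D|\le Cr^2$. Since $\sqrt s\,r$ is bounded, we also get $|D|\le Csr^4$ everywhere.

Next, $k/h_\tau=\int e^D\omega\,\rmd\xi$. Let $|u|\le s^{-1/100}$. By \eqref{eq:crude} and (F1), the region $|\xi|>s^{-1/50}$ contributes less than any power of $s$. On its complement, $e^D=1+D+O(s^2r^8)$. Under $\mathcal N(0,I/2)$ we have $\bbE R_\xi=\frac12\Ric$, and so $\bbE S_\xi=\frac14A$. With \eqref{eq:omega}, this proves \eqref{eq:k}.

Suppose now that $M$ is Einstein. The functions $\psi_0-\lambda\rho^2/12=O(\rho^3)$ and $\psi_1-m\lambda/12=O(\rho)$ are smooth near the diagonal and even in midpoint coordinates. They are therefore $O(\rho^4)$ and $O(\rho^2)$. The only term of order $s^{3/2}$ in $D$ then comes from (F4), and the remainder in \eqref{eq:D} equals
\[
\tfrac1{12}s^{3/2}(\nabla_u\Rm)(u,\xi,\xi,u)+O(s^2r^6).
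\]
The Gaussian mean of the first term is a multiple of $(\nabla_u\Ric)(u,u)=0$. This proves the improved estimate for $k$.

\textbf{Ambient noise.} Chordal and geodesic distances are comparable, and $|y-o|\le|y-x|$. So $r\asymp1+|y-x|/\sqrt s$. The Jacobian of $(o,v)\mapsto o+v$ on the normal bundle is $|\det(I-\II_v)|$. These two facts give \eqref{eq:crude}.

From $x-o=\sqrt s\,u+\frac s2\II(u,u)+O(s^{3/2}|u|^3)$ we get
\[
|y-x|^2/s=|u|^2+|\xi|^2-\sqrt s\,\II_\xi(u,u)+O(sr^4).
\]
Let $\phi$ be the standard Gaussian density on the normal space. For $\sqrt s\,r\le c$, the joint density of $(x,o,\xi)$ is therefore
\[
w_y(x)\,\omega=h_s(x,o)\,\phi(\xi)\exp\Big(\sqrt s\big(\tfrac12\II_\xi(u,u)-\tr\II_\xi\big)+O(sr^4)\Big).
\]
We integrate this identity, truncating the tails as above. The term of order $\sqrt s$ is odd in $\xi$, so integration over $\xi$ gives the estimate for $k$. For $|\xi|\le s^{-1/100}$, integration over $x$ gives
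\[
\omega=\phi(\xi)\big(1-\tfrac{\sqrt s}2\tr\II_\xi+O(s(1+|\xi|)^6)\big),
\]
and hence $\bar k=1+O(s)$. Dividing the last two displays gives the expansion of $D$ for $r\le s^{-1/100}$. For larger $r$ it follows from \eqref{eq:crude} once the exponent $C$ is enlarged.
\end{proof}

\section{Repairing the center}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
All expectations concern one coordinate and are conditional on the signal $x$. By independence and Markov's inequality, the conditions on $a_n$ and $b_n$ follow once
\begin{equation}\label{eq:mgf}
\bbE a^\theta\le1+C\varphi\quad\text{and}\quad\bbE b^\theta\le1+C\varphi
\end{equation}
for some constant $\theta>0$.

\paragraph{Step I. An exponential moment of $D$.}
In cases (a)--(c), Lemma~\ref{lem:expand} gives $D^2\le C\varphi r^C$ and $\bar k=1+O(\varphi)$. For $0<\theta\le1$,
\[
e^{\theta D}\le1+\theta D+D^2e^{\theta|D|},\qquad D\le1-e^{-D}+D^2(1+e^{-D}).
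\]
Multiplying the law of $(o,\xi)$ given $x$ by $e^{-D}$ produces the density $h_\tau(x,o)\omega(o,\xi)$. Its total mass is $\int h_\tau\bar k\,\rmd\mu=1+O(\varphi)$. By \eqref{eq:crude}, $r$ has Gaussian tails under both measures and $|D|\le Cr^2$. So for a small constant $\theta$,
\begin{equation}\label{eq:Dmgf}
\bbE e^{\theta D}\le1+C\varphi .
\end{equation}

\paragraph{Step II. Cases (a) and (b).}
Abbreviate $h=h_\tau(x,\cdot)$ and $k=k(x,\cdot)$, and put $r_z=1+\rho(x,z)/\sqrt s$. Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:hk}
|h(z)-k(z)|\le C\varphi\,r_z^C\max\{h(z),k(z)\}\qquad\text{for all }z .
\end{equation}
Outside the region covered by that lemma, \eqref{eq:hk} is trivial once the exponent $C$ is large enough.

The ideal kernel is the maximal coupling. With probability $\sigma=(1-h(o)/k(o))_+$ it redraws $Z$ from the density $(h-k)_+/e_x$, where $e_x=\int(h-k)_+\rmd\mu=\bbE\sigma$. Otherwise it sets $Z=o$. Then $Z\sim h$, so $\varrho=1$. The proposal is
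\[
q(\rmd z|y)=(1-\varphi)\,\delta_o(\rmd z)+\varphi\,h_s(o,z)\mu(\rmd z).
\]
The density of $\nu q$ is at most $\sup\bar k\le1+C\varphi$.

Without a redraw, $b\le1/(1-\varphi)$ and $a\le e^D/(1-\varphi)$. By \eqref{eq:Dmgf}, this event contributes at most $1+C\varphi$ to \eqref{eq:mgf}. After a redraw,
\[
b=\frac{\sigma\,(h-k)_+(z)}{e_x\,\varphi\,h_s(o,z)},\qquad a=e^D\,\frac{h(o)}{h(z)}\,b .
\]
By \eqref{eq:hk}, \eqref{eq:crude} and (F1), both are at most $(\varphi/e_x)e^{C(r^2+r_z^2)}$. Redraws thus contribute at most
\[
(\varphi/e_x)^\theta\cdot\bbE\big[\sigma e^{C\theta r^2}\big]\cdot\frac1{e_x}\int(h-k)_+e^{C\theta r_z^2}\,\rmd\mu .
\]
For small $\theta$, \eqref{eq:hk} shows that the expectation and the integral are $O(\varphi)$ even with $4\theta$ in place of $\theta$. At $\theta=0$ both equal $e_x$, so $e_x\le C\varphi$. By H\"older's inequality, each is at most $Ce_x^{3/4}\varphi^{1/4}$. For $\theta\le1/2$ the contribution is therefore at most $C\varphi^{1/2+\theta}e_x^{1/2-\theta}\le C\varphi$. This proves \eqref{eq:mgf}.

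\paragraph{Step III. Case (c).}
Let both kernels be $\delta_o$. Then $b=1$ and $a=e^D$, so \eqref{eq:Dmgf} gives \eqref{eq:mgf}. The density of $\nu q$ is $\bar k\le1+Cs^2$.

It remains to control $\varrho=k/h$. On $U=\{o:|u|\le s^{-1/100}\}$, the proof of \eqref{eq:k} gives $\varrho=1+o(1)$, and \eqref{eq:k} gives $|\varrho-1|\le Cs(1+|u|)^C$. Using $\varrho^5\le1+5(\varrho-1)+C(\varrho-1)^2$ and $\int_Uk\le1$, we obtain
\[
\int_U\varrho^4k\,\rmd\mu=\int_U\varrho^5h\,\rmd\mu\le1+4\int_{U^c}h\,\rmd\mu+Cs^2\le1+Cs^2 .
\]
Hence $\bbP(\varrho_n>\sqrt n)\le Cn\exp(-cs^{-1/50})+n^{-2}e^{Cns^2}$. This is at most $n^{-3/2}$ when $ns^2\le c\log n$ with $c$ small.

\paragraph{Step IV. Case (d).}
Here $\tau=s/2$. Lift $x$ to the universal cover $\bbR^m$, and generate the views there by adding independent Gaussians. Project the segment between them to $M$. Let $Z$ be its midpoint and $v\in T_{y^1}M$ its initial velocity.

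The sum and the difference of the two Gaussians are independent and isotropic. Therefore $Z\sim h_\tau(x,\cdot)$, and the law of $Y$ given $Z$ does not depend on $x$. Let the ideal kernel be the law of $Z$ given $(x,y)$, and let $q$ be the law of $Z$ given $y$ under the uniform prior. Then
\begin{equation}\label{eq:mix}
w_y(x)=\int h_\tau(x,z)\,q(\rmd z|y),\qquad b=\frac{h_\tau(x,z)}{w_y(x)},\qquad a=\varrho=1,\qquad\nu q=\mu .
\end{equation}
Under the uniform prior, $v\sim\mathcal N(0,2sI)$ given $y^1$. So $q$ selects a vector $v'$ with $\exp_{y^1}v'=y^2$, with probability proportional to $e^{-|v'|^2/(4s)}$, and returns the midpoint of that geodesic. It follows that
\[
b^{1/2}\le q(\{Z\}|y)^{-1/2}\le1+\sum_{v'\ne v}e^{(|v|^2-|v'|^2)/(8s)} .
\]
The vectors $v'$ are $\ell$-separated. Each $v'\neq v$ thus has $|v'|\ge(\ell-|v|)_+$, and at most $C(1+R)^m$ of them have length at most $R$. The sum is therefore at most $C\exp\big((|v|^2-(\ell-|v|)_+^2)/(8s)\big)$. Given $x$, the length $|v|$ is that of an $\mathcal N(0,2sI)$ vector, so
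\[
\bbE b^{1/2}\le1+Cs^{-m/2}\int_{\bbR^m}e^{-(|v|^2+(\ell-|v|)_+^2)/(8s)}\,\rmd v\le1+Cs^{-m/2}e^{-\ell^2/(16s)}.\qedhere
\]
\end{proof}

\section{The hidden codebook}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We use two properties of the measurement, with constants depending on $s$ when $s$ is fixed. First, for one coordinate,
\begin{equation}\label{eq:info}
\bbE\log^2\big(s^{m/2}w_Y(X)\big)\le C,\qquad\bbE\log w_Y(X)\ge c .
\end{equation}
For $s\le s_0$ this follows from \eqref{eq:crude} and (F1). For fixed $s$ it holds because $\log w$ is bounded and $w\not\equiv1$. Second, the measurement laws at $x$ and $x'$ are within $C\rho(x,x')/s$ in total variation. This follows from (F2) for two views and is elementary for Gaussians. Measuring $X_0$ in place of $X_\delta$ thus changes the law of the whole experiment by at most $Cn\sqrt\delta/s\le Cn^{-2}$. We make this replacement.

\paragraph{Step I. The prior.}
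By \eqref{eq:info}, the mean of $\log W_Y(X)$ lies between $cn$ and $n(\frac m2\log n+C)$. With probability at least $1/4$, the pair $(X,Y)$ is in $\mathcal G$ and $\log W_Y(X)$ is within $C\sqrt n$ of its mean. Cover this range by intervals of length $L/4$ and choose the most likely one. Since $L\ge C\log n$, we obtain an integer $1\le J\le(Cn^{m/2})^n$ such that
\[
\mathcal E=\mathcal G\cap\{(x,y):n^2J\le W_y(x)\le e^{L/2}J\}
\]
has probability $\pi_0\ge c\min\{1,L/\sqrt n\}$. Draw independent uniform points $C_1,\dots,C_J\in M^n$, and let $p_0$ be their empirical measure.

\paragraph{Step II. The oracle.}
Take a grid in $[\delta,T']$ that contains $\delta$ and has mesh $\es/(4G)$. Here $T'=C\log n$ is chosen by (F2) so that $\|\nabla\log p_t\|\le\es$ for $t\ge T'$. The grid has $\poly(n)$ points, and its size does not depend on $\alpha'$. Put $\vartheta=n^{-\alpha'}$.

For a grid time $t$, call $x$ \emph{light} at $(t,z)$ if $H_t(x,z)<\vartheta J$. Call it \emph{visible} if it is not light and $(x,z)\in\mathcal T_t$. Define
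\[
\tilde p_t(z)=\int_{x\text{ light}}H_t(x,z)\,\mu^{\otimes n}(\rmd x)+\frac1J\sum_{j:\,C_j\text{ visible}}H_t(C_j,z),
\]
and define $\tilde v_t(z)$ by the same formula with $\nabla_zH_t$ as integrand and summand. Set $\hat s_t=\tilde v_t/\tilde p_t$, with $0/0=0$. By \eqref{eq:G}, $\|\hat s_t\|\le G$. Hence
\[
p_t\|\hat s_t-\nabla\log p_t\|^2\le2G\big(\|\tilde v_t-\nabla p_t\|+G|\tilde p_t-p_t|\big).
\]
The light codewords contribute to $p_t(z)$ an empirical average of variance at most $\vartheta$, whose mean is the integral in $\tilde p_t(z)$. The codewords that are neither light nor visible contribute expected total mass at most $\vartheta$ after integration over $z$. The same bounds hold for the gradient after dividing by $G$. So the expected squared $L_2(p_t)$ error is at most $8G^2\sqrt\vartheta$.

At any other $t\le T'$, answer as at the nearest grid time. For $t>T'$, answer $0$. Choose $\alpha'$ large. Markov's inequality, a union bound over the grid and \eqref{eq:G} show that Assumption~\ref{ass} holds with probability at least $1-n^{-2}$ over the codebook.

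\paragraph{Step III. The signal stays invisible.}
By symmetry we may assume $X_0=C_1$. Regard the output as a last query $(\delta,\hat X)$. Run the algorithm a second time, with the same $Y$ and the same randomness, but with $C_1$ deleted from the sums defining the oracle. The two runs make the same queries up to and including the first one at which $C_1$ is visible.

Each query of the second run is a function of $Y$ and of randomness independent of $(C_1,Y)$. If $(C_1,Y)\in\mathcal E$, visibility at $(t,z)$ implies
\[
H_t(C_1,z)\ge\vartheta e^{-L/2}W_Y(C_1)\ge e^{-L}W_Y(C_1).
\]
Apply \eqref{eq:guess} and take a union bound over queries and grid times. We get
\begin{equation}\label{eq:invisible}
\bbP\big((C_1,Y)\in\mathcal E,\ C_1\text{ is visible at }(\delta,\hat X)\big)\le\poly(n)\,e^{-L/2}\le n^{-2}.
\end{equation}

\paragraph{Step IV. A distinguishing event.}
Let $\mathcal S$ be the set of pairs $(x,y)$ for which some codeword $C_j$ satisfies $(C_j,y)\in\mathcal E$ and is visible at $(\delta,x)$. Since $\int W_y\,\rmd\mu^{\otimes n}=1$, the probability that $W_Y(C_j)\ge n^2J$ for some $j\ne1$ is at most $n^{-2}$. With \eqref{eq:invisible}, this gives $\bbP((\hat X,Y)\in\mathcal S)\le2n^{-2}$.

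On the other hand, (F1) shows that $\log H_\delta(C_1,X_\delta)$ has mean at least $n(4m\log n-C)$ and variance $O(n)$. So $C_1$ is visible at $(\delta,X_\delta)$ with probability $1-O(1/n)$, and $\bbP((X_\delta,Y)\in\mathcal S)\ge\pi_0-O(1/n)$.

The error of the algorithm, averaged over codebooks, is thus at least $\pi_0-O(1/n)$. Some codebook satisfying Assumption~\ref{ass} therefore has error at least $\pi_0/2$.
\end{proof}

\section{Distance to the heat kernels}

\begin{proof}[Proof of Lemma~\ref{lem:aff}]
We use the inequality $1-\int\sqrt{ff'}\ge\frac18\|f-f'\|_1^2$ for probability densities $f,f'$.

\paragraph{Fixed $s$.}
The integral defining $\beta$ is continuous in $t$. It tends to $0$ as $t\to0$, and to $\iint\sqrt{w}\,\rmd\mu\,\rmd\nu<1$ as $t\to\infty$. Suppose $\beta=1$. Then the supremum is attained at some $t$. By continuity in $y$, for every $y\in M^2$ there is $z(y)$ with $w_y=h_t(\cdot,z(y))$.

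The heat semigroup is injective, so $z\mapsto h_t(\cdot,z)$ is a continuous injection of a compact space. Hence $z(y)$ is unique and continuous. By \eqref{eq:w}, the map $z(y^1,\cdot):M\to M$ is injective for each $y^1$. Its image is closed, and it is open by invariance of domain. So this map is onto.

Work in $C(M)$ modulo constants. Put $f_p=\log h_s(\cdot,p)$ and $\mathcal F=\{f_p:p\in M\}$. We have shown that $f_p+\mathcal F=\{\log h_t(\cdot,z):z\in M\}$ for every $p$. The bounded set $\mathcal F$ is then invariant under translation by $f_p-f_{p'}$, which is nonzero for $p\ne p'$. This is impossible.

\paragraph{Non-flat $M$.}
Fix $(o,\xi)$, and let $S_\xi^\circ$ be the traceless part of $S_\xi$. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{s\to0}\ s^{-1}\inf_{t,z}\|w_y-h_t(\cdot,z)\|_1\ge c\,|S_\xi^\circ| .
\end{equation}
It suffices to consider sequences $(s,t,z)$ along which the distance is $O(s)$. In the coordinate $u$, the law $w_y\mu$ converges to $\mathcal N(0,I/2)$, and hence so does $h_t(\cdot,z)\mu$. By (F1), $t/s$ stays in a compact subset of $(0,\infty)$ and $v=\log_oz/\sqrt s$ stays bounded. Then (F3) forces $t/\tau\to1$ and $v\to0$. By (F3) and (F4), uniformly on $|u|\le1$,
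\begin{equation}\label{eq:ratio}
\log\frac{w_y(x)}{h_t(x,z)}=D(x,y)+\Big(\frac s{2t}-\frac s{2\tau}\Big)|u|^2+(\text{an affine function of }u)+o(s).
\end{equation}
Both rescaled densities are bounded below on this ball. So their $L_1$ distance is at least a constant times the $L_1$ norm of \eqref{eq:ratio} on the ball. Now \eqref{eq:liminf} follows from \eqref{eq:D} and the equivalence of norms on quadratic polynomials.

Suppose $\Rm(o)\ne0$. Then $R_\xi\ne0$ for some $\xi$. Since $R_\xi\xi=0$, this $R_\xi$ is not a multiple of the identity. The polynomial $\xi\mapsto S_\xi^\circ$ thus has a nonzero quadratic part, and it is nonzero almost everywhere. Fatou's lemma and the convergence of $\omega$ give $\liminf_{s\to0}(1-\beta)/s^2>0$.

\paragraph{Ambient noise.}
Let $t=t(s)$ attain the supremum in $\beta$ up to $o(s)$. Compare the two measurements $(o,\xi)$ and $(o,-\xi)$. Suppose that along a sequence both posteriors are within $O(\sqrt s)$ of heat kernels at time $t$. The preceding argument, now with limit $\mathcal N(0,I)$, gives \eqref{eq:ratio} for both, with the same coefficient of $|u|^2$. By Lemma~\ref{lem:expand}(b), the difference of the two expressions is $\sqrt s\,\II_\xi(u,u)$ plus an affine function plus $o(\sqrt s)$. So the two distances sum to at least $c\sqrt s\,|\II_\xi|-o(\sqrt s)$. A compact submanifold of $\bbR^{m'}$ of positive dimension has $\II\not\equiv0$. Fatou's lemma gives $\liminf_{s\to0}(1-\beta)/s>0$.

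\paragraph{Flat $M$.}
Let $\gamma$ be a shortest closed geodesic, with unit speed. Consider the event that $y^1$ is within distance $s$ of $\gamma(0)$ and $y^2$ is within distance $s$ of $\gamma(\ell/2)$. On a flat manifold $h_{2s}$ is a sum of Gaussians over geodesics. So this event has $\nu$-probability at least $cs^{2m}s^{-m/2}e^{-\ell^2/(16s)}$.

On this event every geodesic from $y^1$ to $y^2$ has length at least $\ell/2-2s$. Two of them have length at most $\ell/2+2s$, and their midpoints are close to the distinct points $\gamma(\pm\ell/4)$. By the packing bound used for Lemma~\ref{lem:upper}(d), both midpoints have weight at least $c$ in the mixture \eqref{eq:mix}. Thus $w_y$ gives mass at least $c$ to each of two balls of radius $\sqrt s$ at distance at least $c$ from each other.

For any $(t,z)$, one of these balls is at distance at least $c$ from $z$. By (F1), it has mass $O(s^{m/2})$ under $h_t(\cdot,z)$. Hence $\|w_y-h_t(\cdot,z)\|_1\ge c$ on the event, which proves the bound.
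\end{proof}

\section{The Ricci obstruction}

\begin{proof}[Proof of Lemma~\ref{lem:ricci}]
Let $\|A\|^2=\int|A|^2\rmd\mu>0$. For a small $\kappa>0$ put $B=g+\kappa A\succeq\frac34g$. Let $\chi$ be a smooth cutoff function of $\rho(x,z)$, equal to one near zero and supported below the injectivity radius. Define
\[
\Phi(x,z)=\chi\,B_z(\log_zx,\log_zx)+1-\chi,\qquad\Delta(x,y,z)=\frac{\Phi(x,o(y))-\Phi(x,z)}s .
\]
The function $\Phi$ is smooth, with $\Phi\asymp\rho^2$ and $|\nabla_z\Phi|\le C\rho$, uniformly in small $\kappa$.

\paragraph{Step I. No guess improves much on the midpoint.}
We claim that there are constants $\theta\in(0,1]$ and $C$, independent of $\kappa$, such that
\begin{equation}\label{eq:noguess}
\int\sup_z\Big(\int e^{\theta\Delta}w_y\,\rmd\mu\Big)\nu(\rmd y)\le1+C\theta\kappa^2s+O(s^2).
\end{equation}
Put $v=\log_oz/\sqrt s$. The bounds on $\Phi$ give
\[
\Delta\le C|u|^2-c|v|^2,\qquad|\Delta|\le C|v|(|u|+|v|).
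\]
For small $\theta$, the first inequality and \eqref{eq:crude} show that the region $|\xi|>s^{-1/100}$ contributes less than any power of $s$.

Fix $y$ with $|\xi|\le s^{-1/100}$, and let $\bbE_y$ denote integration against $w_y\mu$. We have $w_y\le Cs^{-m/2}e^{-c|u|^2}$. For $|u|\le s^{-1/50}$ this holds because $|D|\le1$, and for larger $|u|$ it follows from \eqref{eq:w} and (F1). Hence $\bbE_ye^{\theta\Delta}\le\exp(C\theta-c\theta|v|^2)$. This is at most one when $|v|$ exceeds a constant $v_0$ that does not depend on $\theta$.

Let $|v|\le v_0$. Near the diagonal $\nabla_z\rho^2=-2\log_zx$ exactly, so
\[
\nabla_z\Phi(x,o)=-2\sqrt s\,B_ou+O\big(\kappa s|u|^2+s^{3/2}|u|^3\big).
\]
The mean of $u$ under $h_\tau(\cdot,o)$ is $O(s)$. Since $|w_y-h_\tau|\le|D|(w_y+h_\tau)$ and $|D|\le Csr^4$, we get $|\bbE_yu|\le Cs(1+|\xi|)^4$. Therefore
\[
\epsilon_y:=\frac{|\bbE_y\nabla_z\Phi(X,o)|}{\sqrt s}\le C\kappa\sqrt s+Cs(1+|\xi|)^4 .
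\]
Also $\nabla_z^2\Phi=2B+O(\rho)$. Taylor's formula in $z$ gives $\bbE_y\Delta\le\epsilon_y|v|-\frac12|v|^2$. Using $e^{\theta\Delta}\le1+\theta\Delta+\theta^2\Delta^2e^{\theta\Delta_+}$, we obtain for small $\theta$
\[
\bbE_ye^{\theta\Delta}\le1+\theta\big(\epsilon_y|v|-\tfrac12|v|^2\big)+C\theta^2|v|^2\le1+\theta\epsilon_y^2 .
\]
Integrating over $y$ proves \eqref{eq:noguess}.

Put $d_s=\kappa\|A\|^2s/32$. We now fix $\kappa$ so small that, for $s\le s_0$, the right side of \eqref{eq:noguess} is at most $e^{\theta d_s/2}$.

\paragraph{Step II. The midpoint is too far from the signal.}
Let $\bbE_t$ denote integration against $h_t(x,z)\mu(\rmd x)\mu(\rmd z)$. Put $\Psi(t)=\bbE_t\Phi/s$ and $I(t)=\bbE_t\log h_t$. For $u\sim\mathcal N(0,I/2)$ and any symmetric form $B'$, we have $\mathrm{Cov}(B'(u,u),A(u,u))=\frac12\langle B',A\rangle$. Recall that $\int\langle g,A\rangle\,\rmd\mu=0$. Integrating \eqref{eq:k} against $\Phi/s$ gives, for one coordinate,
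\begin{equation}\label{eq:far}
\bbE\,\Phi(X,o(Y))/s=\Psi(\tau)+\frac s8\int\langle B,A\rangle\,\rmd\mu+o(s)=\Psi(\tau)+4d_s+o(s).
\end{equation}
Up to an additive constant, $\log h_\tau(x,o)$ is $-|u|^2+o(1)$ and is dominated by $C(1+|u|^2)$. The same computation with $B'=g$, together with the nonnegativity of relative entropy, gives
\begin{equation}\label{eq:rich}
\bbE\log w_Y(X)\ge\bbE\log h_\tau(X,o(Y))=I(\tau)+o(s).
\end{equation}

Put $t_*=\tau(1+d_s/m)$. As $t\to0$, the derivative of $\bbE_t\Phi$ tends to $\int\tr B\,\rmd\mu=m$, by the heat equation. By (F3), $I(t)=c_0-\frac m2\log t+c_1t+o(t)$ for some constants $c_0,c_1$. By data processing, $I$ is nonincreasing. Since $\tau\sim s/2$, it follows that
\begin{equation}\label{eq:split}
\Psi(t)\le\Psi(\tau)+d_s\quad(t\le t_*),\qquad I(t)\le I(\tau)-\tfrac12d_s+o(s)\quad(t>t_*).
\end{equation}

\paragraph{Step III. The typical sets.}
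Define
\begin{align*}
\mathcal G&=\Big\{\textstyle\sum_i\Phi(x_i,o(y_i))/s\ge n(\Psi(\tau)+3d_s),\quad\log W_y(x)\ge n(I(\tau)-\frac18d_s)\Big\},\\
\mathcal T_t&=\Big\{\textstyle\sum_i\Phi(x_i,z_i)/s\le n(\Psi(\tau)+2d_s)\Big\}\qquad(t\le t_*),\\
\mathcal T_t&=\Big\{\log H_t(x,z)\le n(I(\tau)-\tfrac38d_s)\Big\}\qquad(t>t_*).
\end{align*}
By (F1) and \eqref{eq:crude}, the centered summands are uniformly subexponential. By \eqref{eq:far}--\eqref{eq:split}, each threshold is at distance at least $cns$ from the corresponding mean. Bernstein's inequality shows that each set has probability at least $1-2e^{-cns^2}$. This is at least $1-n^{-\alpha'}$ when $ns^2\ge C\log n$.

Take $L=\theta nd_s/8$. For $t>t_*$ the event in \eqref{eq:guess} is empty, because its first two conditions force $H_t\le e^{-nd_s/4}W_Y$. For $t\le t_*$ the event implies $\sum_i\Delta(X_i,Y_i,z_i(Y))\ge nd_s$. Given $Y$, the $X_i$ are independent with densities $w_{Y_i}$. Markov's inequality and \eqref{eq:noguess} bound the probability by $e^{-\theta nd_s}e^{\theta nd_s/2}\le e^{-L}$. Finally, $L=cns\ge c\sqrt{n\log n}$, so $L\ge C\log n$.
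\end{proof}

\section{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:resample} and~\ref{lem:upper}. We use case (d) for (i), case (b) for (ii), and cases (c) and (a) for (iii). In the second regime of (iii), the term $\log n$ is absorbed into $ns$. The lower bounds in (i) and (ii) are trivial for $s<1/n$, and otherwise follow from \eqref{eq:aff} and Lemma~\ref{lem:aff}. The lower bound in (iii) follows from Lemmas~\ref{lem:hide} and~\ref{lem:ricci}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The lower bound follows from \eqref{eq:aff} and $\beta<1$. For the upper bound, apply Lemma~\ref{lem:resample} with $\tau=1$, $q=\mu$ and $b=h_1(x,z)$. Then $\varrho=1$, and both $a=w_y(x)$ and $b$ are bounded. So $\Lambda=C^n$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amb}]
The upper bound follows from Lemmas~\ref{lem:resample} and~\ref{lem:upper}(a). The lower bound is trivial for $s<1/n$, and otherwise follows from \eqref{eq:aff} and Lemma~\ref{lem:aff}.
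\end{proof}

\end{document}
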